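# Multi-model Online Conformal Prediction with a Changing Pool of Effective Models: Hard Coverage and Near-Minimax Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-model online conformal prediction responds to distribution shift by moving among $M$ candidate models, of which only $N$ can be evaluated per round. Most candidates are irrelevant at any given time. We determine, up to logarithmic factors and for a fixed miscoverage level $\alpha\le 1/2$, how much they must cost in prediction set size. Data points are independent with arbitrary distributions, which includes every sequence fixed in advance. The horizon $T$ is known, each model has finitely many thresholds, and the full label set has bounded size and may be output.

The benchmark keeps its model and threshold constant on each of $S$ segments. It draws its models from a pool that holds at most $n$ at a time and has $P$ admissions overall. On any interval within a segment, its expected number of errors exceeds the nominal number by at most $B$. Our algorithm has miscoverage at most $\alpha$ on every run, in each of up to $S$ prescribed time blocks. Its expected total set size exceeds that of the benchmark by

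$$\tilde O\Big(SB+\sqrt{T\big(S+(nS+PM)/N\big)}\Big).$$

The number of candidates is therefore charged per admission to the pool, and not per shift. The algorithm is tuned to $S$ and to this rate. For $N\ge2$, a variant needs no tuning. A lower bound matches the rate, capped at $T$, whenever $2\le n\le P\le S$ and $n\le M$.

## 1 Introduction

A prediction set is useful when it is both reliable and small. Conformal prediction supplies reliability for any model on exchangeable data (Vovk et al., 2005), and its online versions keep the long-run error rate near a target under distribution shift (Gibbs & Candès, 2021). Size depends on the model, and the best model may change with the distribution.

Hajihashemi & Shen (2024) therefore select among several models online. Hajihashemi & Shen (2025) observe that a long candidate list is expensive and that its weak members inflate the sets. Their algorithms, GMOCP and EGMOCP, draw a bipartite graph between selective nodes and models in each round and consult the at most $N$ models attached to one node. They state a coverage error of order $T^{-1/4}\log T$ and a pinball regret of order $T^{3/4}$ against one fixed model. The benefit of pruning for set size under shift is supported by experiments. It has remained open whether pruning can provably remove the cost of irrelevant models.

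Standard tracking methods search all candidates again after every shift. With $S$ shifts this leads to the rate $\sqrt{SMT/N}$, even without a coverage requirement. We show that a shift within a pool of $n$ effective models need only be charged for $n$ models. This holds for set size itself, under a hard coverage constraint, when the pool is unknown and changes over time.

The main obstacle is that coverage and pruning interfere. The usual way to enforce coverage is to put a price on errors and adjust it online. That price reacts to the models being tried, so trying a model changes how good it looks. Our argument for discovering effective models requires that it does not. We therefore build the graph from *certificates*, which record that a model was small and nearly valid on an interval and involve no adjustable price. Only the final selector uses a price, and it never feeds back into the graph.

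**Related work:** Gasparin & Ramdas (2024) aggregate sets by voting, with a size bound twice that of the best model. Hegazy et al. (2025) select among sets through stability, at the cost of inflated miscoverage. Lai & Raskutti (2026) obtain sublinear size regret and excess miscoverage against a fixed feasible mixture. These methods evaluate every candidate. Gollapudi et al. (2026) study efficiency under limited feedback.

Without constraints, tracking under bandit feedback goes back to Auer et al. (2002), and consulting $N$ of $M$ experts to Seldin et al. (2014). Bousquet & Warmuth (2002) track a small pool under full information. The closest work on a fixed pool concerns bandits. Zheng et al. (2019) obtain order $S^{1/3}T^{2/3}+M^3\ln T$ for sparse losses and constant $n$. Azizi et al. (2022) treat stochastic rewards with unknown change points, with a bound whose dependence on $T$ is at best $T^{4/5}$. Qian & Wei (2026) and Zhang (2026) use the fact that a sequence fixed in advance cannot withdraw a gain once it is discovered. We use this too.

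With constraints, a benchmark that is feasible only over the whole horizon cannot in general be matched (Mannor et al., 2009). Our local condition follows the window and pacing benchmarks of Liakopoulos et al. (2019) and Braverman et al. (2025). To our knowledge, no published result bounds set size under a coverage constraint with a cost per shift that is only logarithmic in $M$ when $N\ll M$.

Several tools are borrowed: specialists (Freund et al., 1997), dyadic lifetimes (Daniely et al., 2015), multi-scale weights with second-order corrections (Chen et al., 2021), and move-to-front lists (Sleator & Tarjan, 1985). Improving a baseline in stages with sampled pools appears in Peng & Zhang (2023). Stopping when a budget is spent is standard in bandits with knapsacks (Immorlica et al., 2022).

**Contributions.** In the setting of Section 2:

**I)** We introduce **P**ersistent-**G**raph **O**nline **C**onformal **P**rediction (PGOCP). For every $N\ge1$ it meets the coverage target in every block and, when tuned, attains the size regret in the abstract (Theorem 1).

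**II)** For $N\ge2$ we remove the tuning (Theorem 2) and derive a bound against the per-round oracle under gradual drift (Corollary 1).

**III)** We show that every term of the rate is necessary, even for algorithms that may output arbitrary sets and need coverage only in expectation (Theorem 3).

## 2 Preliminaries

The horizon $T$ and the target $\alpha\in(0,1/2]$ are known. The points $(X_t,Y_t)$, $t\in[T]$, are independent, and their distributions are arbitrary and fixed in advance. Point masses are allowed. We write $(a,b]$ for the rounds $a+1,\dots,b$.

Model $m\in[M]$ offers sets $C_t^{m,\theta}(X_t)\subseteq\mathcal Y$, indexed by a finite set $\Theta$. The usual example thresholds a nonconformity score at the values of a grid. The maps $C_t^{m,\theta}$ are fixed in advance. Size is normalized so that $\mathrm{Len}\in[0,1]$ and $\mathrm{Len}(\mathcal Y)=1$. Let $\mathrm{len}_t(m,\theta)$ and $\mathrm{err}_t(m,\theta)$ be the size and the miscoverage indicator of $C_t^{m,\theta}(X_t)$.

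In round $t$ the algorithm evaluates at most $N\le M$ models and sees their sets for all $\theta$. It then outputs a set $C_t$ and observes $Y_t$. It receives no other information.

The user partitions $[T]$ into intervals called *blocks*, which need not be related to the shifts. We require, on every run,

$$\sum_{t\in I}\mathbb I\{Y_t\notin C_t\}\le\alpha|I|\qquad\text{for every block }I.\tag{1}$$

**Definition 1.** Let $1\le S\le T$. A deterministic sequence $u_t=(m_t,\theta_t)$ has *type* $(S,n,P,B)$ if the following hold.

1. $[T]$ splits into at most $S$ intervals, called *segments*, on each of which $u_t$ is constant.
2. There are pools $\Pi_t\subseteq[M]$ with $m_t\in\Pi_t$, $|\Pi_t|\le n$ and $\sum_t|\Pi_t\setminus\Pi_{t-1}|\le P$, where $\Pi_0=\emptyset$.
3. $\sum_{t\in I}(\mathbb E\,\mathrm{err}_t(u_t)-\alpha)\le B$ for every interval $I$ inside a segment.

An oracle that covers with probability at least $1-\alpha$ in each round has $B=0$. A fixed pool has $P=n$. In general, the least admissible $P$ is the number of faults of an optimal cache of size $n$ serving $m_1,\dots,m_T$. Define

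$$\mathrm{Reg}(u)=\mathbb E\sum_{t=1}^T\big(\mathrm{Len}(C_t)-\mathrm{len}_t(u_t)\big),\qquad \mathcal R(S,n,P,B)=SB+\sqrt{T\Big(S+\frac{nS+PM}{N}\Big)}.$$

Throughout, $\Lambda=5000\ln(2TM|\Theta|)$, and $O(\cdot)$ hides absolute constants only.

## 3 Methodology

Subsection 3.1 explains how a set is selected from a given graph. Subsection 3.2 generates the graph, and Subsection 3.3 removes the tuning. PGOCP has two integer parameters, an accuracy $c\le T$ and a node count $J$. Put

$$f=\Lambda c,\qquad H=\Lambda^2c.$$

### 3.1 Certificate-Based Model Selection

Each selective node $v$ has a fixed probability $p_v\ge\Lambda/c$. At the start of each round it has at most $N$ *live* edges to models. One node, the *root*, has no edges. In each round one node is drawn according to $(p_v)$, independently of everything else.

Let $\xi_t^v$ indicate that $v$ is drawn. Let $w_t^v=1/p_v$ if it is drawn and $w_t^v=1$ otherwise. For every pair $(m,\theta)$ define

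$$\hat s_t^v=\frac{\xi_t^v}{p_v}\,\alpha\,\mathrm{len}_t(m,\theta)+\frac{16(w_t^v)^2}{c},\qquad \hat g_t^v=\frac{\xi_t^v}{p_v}\big(\mathrm{err}_t(m,\theta)-\alpha\big).\tag{2}$$

These are observed whenever $v$ has a live edge to $m$. Sizes are multiplied by $\alpha$ to put them in the same units as errors.

Let $e$ be an edge from $v$ to $m$. A triple $(e,\theta,I)$ is a *certificate* if $e$ is live throughout the interval $I$ and $\sum_{t\in I'}\hat g_t^v(m,\theta)\le c/8$ for every subinterval $I'\subseteq I$. Its *cost* is $f+\sum_{t\in I}\hat s_t^v(m,\theta)$.

A *tiling* of $(a,b]$ partitions it into intervals of certificates and single rounds. A single round stands for outputting $\mathcal Y$ and costs $\alpha$.

Every node runs a selector that competes with the cheapest tiling. If node $v$ has live edges, it *may use* only these. Otherwise it may use all live edges of the graph.

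The selector stores a baseline $\varphi$, an error balance $G$, and a collection of *specialists*. A specialist $x$ has an edge, a threshold and three numbers $\varphi_x,A_x,Q_x$. For a price $\lambda\in[0,1]$ set

$$q_x(\lambda)=\pi\exp\Big(\frac{\varphi-\varphi_x-A_x-\lambda Q_x}{c}-\frac{\lambda^2}{8}\Big),\qquad W(\lambda)=\lambda G-\rho\lambda^2-\varphi+\sum_x c\,q_x(\lambda).\tag{3}$$

Here $\pi=(T^3M|\Theta|)^{-1}$, and $\rho=\frac12\sqrt{|I|/p_v}$ during block $I$. The outstanding errors $Q_x$ of a specialist are thus valued at the current price, whenever they occurred.

The function $W$ is strictly concave (see the proof of Lemma 1). Let $\lambda^*$ be its maximizer. To *normalize* means to lower $\varphi$ continuously, recomputing $\lambda^*$, until $\sum_xq_x(\lambda^*)\le1$.

**Algorithm 1 (selector of node $v$).** Start each block with $\varphi=G=0$ and no specialists. In each round:

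1. Delete the specialists whose edge $v$ may no longer use. For each usable edge and each $\theta$, create a specialist with $\varphi_x=\varphi$ and $A_x=Q_x=0$. Normalize.
2. If $v$ is drawn, *propose* the set of specialist $x$ with probability $q_x(\lambda^*)$, and $\mathcal Y$ with the remaining probability.
3. After the label arrives, set $\varphi\leftarrow\varphi+\alpha$, $A_x\leftarrow A_x+\hat s_t$ and $Q_x\leftarrow(Q_x+\hat g_t)^+$. Here (2) is taken at the node that owns the edge of $x$. If $v$ was drawn, add $(\mathbb I\{\text{the proposal misses }Y_t\}-\alpha)/p_v$ to $G$.
4. Delete the specialists with $Q_x>c/8$. Normalize.

### 3.2 Persistent Graph Generation

Edges persist for many rounds, so that a small advantage of a model has time to show. The nodes are arranged in $h=\lfloor\log_2(c/(8J\Lambda))\rfloor$ *levels*. For each level $j\in[h]$ and each $i\in\{0,\dots,j\}$ there are $J$ nodes with

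$$\text{lifetime }\ \ell_v=2^ic\qquad\text{and probability }\ p_v=\Lambda\ell_v/c^2.$$

These probabilities sum to at most $2^{h+2}J\Lambda/c\le1/2$, and the root takes the rest. The *terms* of $v$ are the intervals between consecutive multiples of $\ell_v$.

Let $d^j(a,b)$ be the least cost of a tiling of $(a,b]$ whose certificates come from levels at most $j$. Let $D_t^j=d^j(0,t)$, so that $D_t^0=\alpha t$. Level $j$ searches for models that improve on $D^{j-1}$.

**Algorithm 2 (edges of level $j$).** Write $D=D^{j-1}$. Keep an ordered list of the $M$ models and a total saving $F$, initially $0$. Let $F_t$ be the value of $F$ at the end of round $t$.

1. When a term $(a,a+\ell_v]$ begins, replace the edges of $v$ by $N$ new ones. Each independently picks the model in list position $r$ with probability proportional to $1/r$.
2. At the end of each round $t$ of the term, a live edge $e$ *passes* if some $(e,\theta,(a,t])$ is a certificate of cost at most $D_t-D_a+3H$. An edge that fails is not live in later rounds.
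3. At the end of round $b$, examine in a fixed order the edges whose term $(a,b]$ has just ended. If $e$ passed all its tests, let $V_e=D_b-D_a-f-\kappa_e$, where $\kappa_e$ is the least cost of a certificate $(e,\theta,(a,b])$. If $F_a+V_e\ge F+f$, declare a *success*: set $F\leftarrow F_a+V_e$ and move the model of $e$ to the front of the list.

**Algorithm 3 (PGOCP).** Run Algorithm 2 at every level and Algorithm 1 at every node. In each round:

1. Draw a node and obtain its proposal.
2. If the node has live edges, evaluate their models. Otherwise evaluate only the model of the proposal, if any.
3. If $\lfloor\alpha|I|\rfloor$ errors have already occurred in the current block $I$, output $\mathcal Y$. Otherwise output the proposal.

The following theorem is proved in Appendix A.1.

**Theorem 1.** *In the setting of Section 2, let $N\ge1$, let there be at most $S$ blocks, and let $R\ge\sqrt{ST}$. If $R>T/\Lambda^5$, always output $\mathcal Y$. Otherwise run PGOCP with*

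$$c=\lceil\Lambda^2R/S\rceil,\qquad J=\lceil24\Lambda^2R^2/(ST)\rceil.$$

*Then at most $N$ models are evaluated per round and (1) holds on every run. Every $u$ of type $(S,n,P,B)$ with $\mathcal R(S,n,P,B)\le R$ satisfies*

$$\mathrm{Reg}(u)=O(\Lambda^5R/\alpha).$$

For example, take $N=1$, $B=0$, constant $n$ and $P$, and $S=M=\sqrt T$. The tracking rate $\sqrt{SMT/N}$ is then linear in $T$, whereas Theorem 1 gives $\tilde O(T^{3/4})$.

### 3.3 Adaptive PGOCP

A second evaluation per round lets the algorithm test one model while predicting with another. Adaptive PGOCP uses this to try all parameter values at once.

It builds a separate copy of the graph for every pair of powers of two $(c,J)$ with $c\le T$ and $h:=\lfloor\log_2(c/(8J\Lambda^3))\rfloor\ge1$. Each copy has $h$ levels and $N-1$ edges per node. There are at most $\Lambda^2$ copies, and the non-root nodes of each have total probability at most $1/(2\Lambda^2)$. A common root takes the rest.

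In each round one node is drawn and the models of its live edges are evaluated. The proposal always comes from a single selector, which may use every live edge of every copy. It follows Algorithm 1 as a node drawn with probability one, and each specialist uses the $c$ of its own copy. Step 3 of Algorithm 3 is unchanged. Proofs of the next two results are in Appendices A.2 and A.3.

**Theorem 2.** *In the setting of Section 2, let $N\ge2$. Adaptive PGOCP evaluates at most $N$ models per round and satisfies (1) on every run. Simultaneously for all $(S,n,P,B)$ with $S$ at least the number of blocks, every $u$ of that type satisfies*

$$\mathrm{Reg}(u)=O\big(\Lambda^5\,\mathcal R(S,n,P,B)/\alpha\big).$$

**Corollary 1 (gradual shift).** *Suppose in addition that there is one block and that the maps $C_t^{m,\theta}$ do not depend on $t$. Let $\Delta$ be the sum of the total variation distances between consecutive data distributions. Let $u$ use at most $n$ models and satisfy $\mathbb E\,\mathrm{err}_t(u_t)\le\alpha$ for all $t$. It may change in every round. Then*

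$$\mathrm{Reg}(u)=O\Big(\frac{\Lambda^5}{\alpha}\Big[(1+n/N)^{1/3}\Delta^{1/3}T^{2/3}+\sqrt{nMT/N}\Big]\Big).$$

## 4 Optimality

The lower bound, proved in Appendix A.4, allows any measurable output. It therefore also covers votes, unions and intersections of the evaluated sets.

**Theorem 3.** *For each $\alpha\in(0,1/2]$ there is $\gamma_\alpha>0$ with the following property. Let $2\le n\le P\le S\le T$, $n\le M$ and $B\ge0$. Consider any algorithm that evaluates at most $N$ models per round and makes at most $\alpha T$ errors in expectation on every instance of Section 2. There are an instance with $|\Theta|=1$ and a sequence $u$ of type $(S,n,P,B)$ such that*

$$\mathrm{Reg}(u)\ge\gamma_\alpha\min\{T,\mathcal R(S,n,P,B)\}.$$

## 5 Conclusion

For independent data, fixed $\alpha$ and the parameter range of Theorem 3, the minimax size regret is $\min\{T,\mathcal R(S,n,P,B)\}$ up to logarithmic factors. Pruning is therefore compatible with a hard coverage constraint, even with one evaluation per round and a pool that changes.

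The results count model evaluations only. The bookkeeping is heavy and the constants are large, and we make no claim about practical performance. The sharp dependence on $\alpha$ and the removal of tuning for $N=1$ remain open.

## A Proofs

### A.1 Proof of Theorem 1

The evaluation budget and (1) follow from steps 2 and 3 of Algorithm 3. If $R>T/\Lambda^5$, the regret is at most $T<\Lambda^5R$. Otherwise the choice of parameters gives

$$16B\le c\le T,\qquad JN\ge24\Lambda^2n,\qquad \frac{c}{8J\Lambda}\ge\frac{T}{384\Lambda R}\ge2,$$

so $h\ge1$. Since $p_v\ge\Lambda/c$, there are at most $T$ nodes, and $w_t^v\le c/\Lambda$.

Let $d_v(a,b)$ be the least cost of a tiling of $(a,b]$ in which $v$ may use the edge of each certificate throughout its interval. Restricting a certificate to a subinterval gives a certificate, and $\hat s\ge0$. Hence, for $d=d^j$ or $d=d_v$ and $a\le t\le b$,

$$d(a,t)\le d(a,b)\le d(a,t)+d(t,b)\le d(a,b)+f.\tag{4}$$

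In particular, $D^j$ has increments in $[0,\alpha]$, and

$$d^j(a,b)\le D_b^j-D_a^j+f.\tag{5}$$

Lemma 1 shows that the selectors achieve the cost of the best tiling. Lemmas 2 and 3 show that this cost is close to $\mathrm{OPT}:=\alpha\sum_t\mathbb E\,\mathrm{len}_t(u_t)$.

**Lemma 1.** *Fix a node $v$ and a block $(a,b]$. Let $U_t$ be $\alpha/p_v$ times the total size of the proposals of $v$ in $(a,t]$, and let $G_t$ be its balance after round $t$. For every stopping time $\tau\in[a,b]$,*

$$\mathbb E[U_\tau+G_\tau^+]\le\mathbb E\,d_v(a,b)+1+\sqrt{(b-a)/p_v}.$$

**Proof:** *Shape of the weights.* Consider a specialist with $0\le Q\le c/8$. On $[0,1]$,

$$|q'|\le\tfrac38q,\qquad q''=\big[(Q/c+\lambda/4)^2-\tfrac14\big]q\le-\tfrac7{64}q,$$

and any two values of $q$ differ by a factor of at most $e^{1/4}$. Thus $W$ is strictly concave. With $\delta=\lambda-\lambda^*$, Taylor's theorem gives

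$$q(\lambda)\le q(\lambda^*)+q'(\lambda^*)\delta-\frac{\delta^2}{24}q(\lambda),\qquad |q(\lambda)-q(\lambda^*)|\le\frac{|\delta|}{2}q(\lambda).\tag{6}$$

*The potential.* Let $\Psi=U+\max_\lambda W(\lambda)$, which starts at $0$. Deleting a specialist does not increase $\Psi$. Neither does normalizing, because $\partial\Psi/\partial\varphi=\sum_xq_x(\lambda^*)-1$ is positive while $\varphi$ is being lowered. At most $T^2M|\Theta|$ specialists are created, and each adds at most $c\pi$. Together they add at most $1$.

It remains to treat step 3 of Algorithm 1. Let $\lambda^*$ and $q_x$ refer to the state before this step. For a specialist, let $\xi,p,w$ refer to the node that owns its edge, let $\Delta Q$ be the change in $Q$, and put

$$z(\lambda)=\xi\alpha\,\mathrm{len}_t/p-\alpha+\lambda\,\Delta Q.$$

Then $\Delta Q\ge\hat g_t$ and $|\Delta Q|\le w$. Also $|z(\lambda)|\le w$, because $\alpha\le1/2$.

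The step multiplies $q(\lambda)$ by $\exp(-z(\lambda)/c-16w^2/c^2)$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, and $w/c\le1/\Lambda$, this factor is at most $1-z(\lambda)/c-14w^2/c^2$. By (6),

$$q(\lambda^*)z(\lambda^*)-q(\lambda)z(\lambda)\le\tfrac32|\delta|w\,q(\lambda)\le\Big(\frac{c\delta^2}{24}+\frac{14w^2}{c}\Big)q(\lambda).$$

Combining these bounds with the first inequality of (6),

$$c\,q^{\rm new}(\lambda)\le c\big(q(\lambda^*)+q'(\lambda^*)\delta\big)-q(\lambda^*)z(\lambda^*).$$

Sum over the specialists. Using $W'(\lambda^*)\delta\le0$ and $\delta\,\Delta G-\rho\delta^2\le(\Delta G)^2/(4\rho)$, we get

$$\Delta\Psi\le\Delta U+\lambda^*\Delta G-\alpha-\sum_xq_x(\lambda^*)z_x(\lambda^*)+\frac{(\Delta G)^2}{4\rho}.$$

Condition on the past and on $(X_t,Y_t)$. Put $\bar z_x=\alpha\,\mathrm{len}_t(x)-\alpha+\lambda^*(\mathrm{err}_t(x)-\alpha)$. Then $\mathbb E z_x(\lambda^*)\ge\bar z_x$. The proposal $\mathcal Y$ contributes $\alpha-\lambda^*\alpha\le\alpha$, so

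$$\mathbb E[\Delta U+\lambda^*\Delta G]\le\alpha+\sum_xq_x(\lambda^*)\bar z_x.$$

Finally $\mathbb E(\Delta G)^2\le1/p_v$. Hence $\mathbb E\Delta\Psi\le1/(4\rho p_v)$, and optional stopping gives $\mathbb E\Psi_\tau\le1+(b-a)/(4\rho p_v)$.

Let $\varphi_t$ be the baseline at the end of round $t$. Taking $\lambda\in\{0,1\}$ shows that $\Psi_\tau\ge U_\tau+G_\tau^+-\rho-\varphi_\tau$. With the chosen $\rho$,

$$\mathbb E[U_\tau+G_\tau^+]\le\mathbb E\varphi_\tau+1+\sqrt{(b-a)/p_v}.$$

*The baseline.* Always $\varphi_t-\varphi_{t-1}\le\alpha$. Suppose $(e,\theta,(s,t])$ is a usable certificate inside the block. The specialist created for $(e,\theta)$ in round $s+1$ is still present at the end of round $t$, and its weight is then at most $1$. By (3),

$$\varphi_t-\varphi_s\le A_x+c\big(\ln(1/\pi)+\tfrac14\big)\le A_x+f,$$

which is the cost of the certificate. Adding along a tiling gives $\varphi_\tau\le d_v(a,\tau)\le d_v(a,b)$. ∎

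**Lemma 2.** *Suppose $c\ge16B$. With probability at least $1-1/T$, for every non-root node $v$ and every interval $I$ inside a segment with $|I|\le\ell_v$,*

$$\sum_{t\in I}\hat g_t^v(u_t)\le\frac c8,\qquad \sum_{t\in I}\hat s_t^v(u_t)\le\alpha\sum_{t\in I}\mathbb E\,\mathrm{len}_t(u_t)+c.\tag{7}$$

*This event depends only on the data and the node draws.*

**Proof:** In each sum the summands are independent and bounded in absolute value by $w_t^v\le c/\Lambda$. Since $\mathbb E(w_t^v)^2\le2/p_v$, the total variance is at most $2\ell_v/p_v=2c^2/\Lambda$. By Bernstein's inequality, each sum exceeds its mean by more than $c/16$ with probability at most $e^{-\Lambda/1100}$.

The first mean is at most $B\le c/16$. The second exceeds $\alpha\sum_I\mathbb E\,\mathrm{len}_t(u_t)$ by at most $32\ell_v/(p_vc)=32c/\Lambda$. A union bound over at most $2T^3$ sums finishes the proof. ∎

**Lemma 3.** *Let $k$ be $J$ times the number of edges drawn per node. Suppose $c\ge16B$ and $k\ge24\Lambda^2n$. Put $L_j=2^jc$ and $K=HS+3H\Lambda PM/k$. Then for $0\le j\le h$,*

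$$\mathbb E D_T^j-\mathrm{OPT}\le2K+2HT/L_j.$$

**Proof:** The case $j=0$ follows from $D_T^0\le T$. Fix $j\ge1$.

Condition on all the data, all node draws, and the edges of the levels below $j$. None of these depends on the edges of level $j$ or on the selectors. The function $D=D^{j-1}$ is now fixed. Moreover, whether an edge of level $j$ passes its tests, and its value $V_e$, depend only on the model that this edge picks. In steps 2–4 assume that (7) holds.

*Step 1: savings are realized.* By induction over the successes, $F_T$ is a sum of values $V_e$ over edges with disjoint terms. Tile these terms by their certificates. Tile the gap before the first term at its exact $D$-increment, and the gap after each term using (5). Each $V_e$ already subtracts the $f$ needed for the gap that follows it. Therefore

$$D_T^j\le D_T-F_T.\tag{8}$$

*Step 2: cutting the benchmark's advantage into pieces.* Let

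$$r(a,b)=D_b-D_a-\alpha\sum_{t\in(a,b]}\mathbb E\,\mathrm{len}_t(u_t).$$

This is additive over intervals, with increments in $[-1,1]$. Cut $[T]$ greedily into *runs*. A run $(a,t]$ ends as soon as $|r(a,t)|\ge H$, or $t$ ends a segment, or $t$ is a multiple of $L_j$.

Call a run *positive* if $r\ge H$ on it, and let $\Gamma$ be the total of $r$ over positive runs. At most $S+T/L_j$ runs have $|r|<H$, so

$$\Gamma\ge D_T-\mathrm{OPT}-H(S+T/L_j).\tag{9}$$

There are at most $\Gamma/H$ positive runs. Trim each one to endpoints that are multiples of $c$, losing at most $2c$. Split the remainder dyadically into at most $2(j+1)\le\Lambda/40$ terms of level $j$, which we call *pieces*. Each piece has a single benchmark pair $(m,\theta)$ and is the term of exactly $k$ edges of level $j$. On every subinterval of a piece, $|r|\le2H+1$.

Call a piece $(a,b]$ *missed* if $F_b-F_a<r(a,b)-4f$, and let $\mu$ be the number of missed pieces. The pieces are disjoint and $F$ is nondecreasing, so

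$$\Gamma\le F_T+3H\mu+\frac{\Gamma}{H}\Big(2c+4f\cdot\frac{\Lambda}{40}\Big)\le F_T+3H\mu+\frac\Gamma8.\tag{10}$$

*Step 3: missed pieces and list positions.* Suppose an edge of the piece $(a,b]$ picks the benchmark model $m$. By (7) and induction on $t\in(a,b]$, it has a certificate on $(a,t]$ of cost at most

$$D_t-D_a-r(a,t)+c+f\le D_t-D_a+3H.$$

So it passes every test, and $V_e\ge r(a,b)-3f$.

Call an edge of the piece *open* if $F-F_a<r(a,b)-4f$ just before it is examined in step 3 of Algorithm 2. Call it a *hit* if it is open and picks $m$. A hit is a success, and it leaves $F\ge F_a+r(a,b)-3f$. Each piece therefore has at most one hit. All $k$ edges of a missed piece are open.

Generate the model of each edge from its own independent uniform variable, and reveal these variables in the order in which the edges are examined. The list and $F$ change only at examinations. Hence the variables revealed before $e$ determine whether $e$ is open, and also the position $\mathrm{pos}_a(m)$ of $m$ in the list at the end of round $a$. Given these variables, $e$ picks $m$ with probability at least $1/(\Lambda\,\mathrm{pos}_a(m))$. Multiplying by the position and summing over the edges of all pieces,

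$$\frac{k}{\Lambda}\,\mathbb E\mu\le\mathbb E\sum_{\text{pieces }(a,b]\text{ with a hit}}\mathrm{pos}_a(m).\tag{11}$$

*Step 4: positions are paid for by successes.* A *stay* of $m$ is a maximal interval on which $m\in\Pi_t$. There are at most $P$ stays, and each piece lies in a stay of its benchmark model. The first hit piece of a stay contributes at most $M$ to the sum in (11).

Let $(a',b']$ and $(a,b]$ be consecutive hit pieces of $m$ in one stay. The model moved to the front in round $b'$, and each later success pushes it back by at most one place. So $\mathrm{pos}_a(m)$ is at most the number of successes in rounds $b',\dots,a$.

For a fixed model these ranges are disjoint and lie within its stays. Each round lies in at most $n$ stays. There are at most $F_T/f$ successes. The sum in (11) is thus at most $PM+nF_T/f$. Since $H=\Lambda f$ and $k\ge24\Lambda^2n$,

$$3H\,\mathbb E\mu\le3H\Lambda PM/k+\tfrac18\mathbb EF_T.$$

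Inserting this in (10) gives

$$\mathbb EF_T\ge\tfrac34\Gamma-3H\Lambda PM/k.\tag{12}$$

*Step 5: the recursion.* When (7) holds, (8), (9) and (12) bound the conditional expectation of $D_T^j-\mathrm{OPT}$ by

$$\tfrac14(D_T-\mathrm{OPT})+\tfrac34H(S+T/L_j)+3H\Lambda PM/k.$$

When (7) fails, $D_T^j\le D_T\le T$ gives $D_T^j-\mathrm{OPT}\le\frac14(D_T-\mathrm{OPT})+T$. This happens with probability at most $1/T$. Removing the conditioning,

$$\mathbb ED_T^j-\mathrm{OPT}\le\tfrac14\big(\mathbb ED_T^{j-1}-\mathrm{OPT}\big)+K+HT/L_j.$$

As $L_{j-1}=L_j/2$, the lemma follows by induction. ∎

**Cost of the error cap.** Fix a block $(a,b]$. Let $\tau$ be its last round in which the proposal is output, with $\tau=a$ if there is none. This is a stopping time.

On $(a,\tau]$, the total size multiplied by $\alpha$ equals $\sum_vp_vU_\tau^v$. The number of errors there equals $\alpha(\tau-a)+\sum_vp_vG_\tau^v$. If $\tau<b$, this number is $\lfloor\alpha(b-a)\rfloor$, so $\alpha(b-\tau)\le1+\sum_vp_vG_\tau^v$. In either case,

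$$\alpha\sum_{t\in(a,b]}\mathrm{Len}(C_t)\le1+\sum_vp_v\big(U_\tau^v+(G_\tau^v)^+\big).$$

Apply Lemma 1 and sum over the blocks using (4). There are at most $J\Lambda^2$ nodes, so the Cauchy–Schwarz inequality gives

$$\alpha\,\mathrm{Reg}(u)\le\sum_vp_v\big(\mathbb Ed_v(0,T)-\mathrm{OPT}\big)+S(f+2)+\sqrt{J\Lambda^2ST}.\tag{13}$$

**Cost of exploration.** For the root, $d_v=d^h$ and $L_h\ge c^2/(16J\Lambda)$. By Lemma 3, its bracket in (13) is at most $2K+32J\Lambda HT/c^2$.

Now let $v$ belong to level $j$, and write $D=D^{j-1}$. Let $(a,b]$ be a term of $v$, truncated at $T$. Let $t$ be the last round of the term in which an edge of $v$ passes, with $t=a$ if there is none. Tile the term in three parts, omitting any that is empty or lies beyond $b$:

- On $(a,t]$, use the passing certificate, of cost at most $D_t-D_a+3H$.
- Take round $t+1$ as a single round.
- On $(t+1,b]$, the node has no live edge and may use all others, so (5) applies.

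This gives $d_v(a,b)\le D_b-D_a+4H$. Sum over the at most $T/\ell_v+1$ terms, and use Lemma 3 with $\ell_v\le2L_{j-1}$:

$$\mathbb Ed_v(0,T)-\mathrm{OPT}\le2K+4H+8HT/\ell_v.$$

Since $p_v/\ell_v=\Lambda/c^2$ and $\sqrt{J\Lambda^2ST}\le cS+J\Lambda^2T/c$, inequality (13) becomes

$$\alpha\,\mathrm{Reg}(u)=O\Big(\Lambda^2cS+\frac{\Lambda^3cPM}{JN}+\frac{\Lambda^5JT}{c}\Big).\tag{14}$$

Finally, $c=\Theta(\Lambda^2R/S)$, $J=\Theta(\Lambda^2R^2/(ST))$ and $PM/N\le R^2/T$. Each term of (14) is therefore $O(\Lambda^5R)$. ∎

### A.2 Proof of Theorem 2

The drawn node needs at most $N-1$ evaluations and the proposal at most one. The error cap gives (1).

Put $R=\mathcal R(S,n,P,B)$. We may assume $R\le T/\Lambda^5$. Choose powers of two with

$$\Lambda^2R/S\le c<2\Lambda^2R/S,\qquad 48\Lambda^2R^2/(ST)\le J<96\Lambda^2R^2/(ST).$$

Then $16B\le c\le T$ and $c/(8J\Lambda^3)\ge\Lambda^2/768\ge2$, so this copy exists. It has $k=J(N-1)\ge JN/2\ge24\Lambda^2n$ and $L_h\ge c^2/(16J\Lambda^3)$. Its edges do not depend on the other copies, so Lemmas 2 and 3 apply to it.

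The proof of Lemma 1 treats each specialist separately, and all copies together have at most $T$ nodes. The lemma therefore holds when each specialist has its own $c$, with proposal probability one. The selector may use every tiling of the chosen copy. The argument for (13), with the $f$, $H$, $K$ and $D^h$ of that copy, now gives

$$\alpha\,\mathrm{Reg}(u)\le\mathbb ED_T^h-\mathrm{OPT}+S(f+2)+\sqrt{ST}\le2K+\frac{32J\Lambda^3HT}{c^2}+S(f+2)+\sqrt{ST}.$$

This is of the order (14), which is $O(\Lambda^5R)$. ∎

### A.3 Proof of Corollary 1

Let $\nu=1+n/N$ and $E=\max\{1,\lceil(\Delta^2T/\nu)^{1/3}\rceil\}\le T$. Split $[T]$ into $S\le2E$ intervals, each of length at most $2T/E$ and with internal variation at most $\Delta/E$.

On each interval, replace $u$ by the constant $u_s$, where $s$ minimizes $\mathbb E\,\mathrm{len}_s(u_s)$ over the interval. In each round the expected size rises by at most $\Delta/E$, and the error probability is at most $\alpha+\Delta/E$. The new sequence has type $(S,n,n,2\Delta T/E^2)$. Theorem 2 gives

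$$\mathrm{Reg}(u)=O\Big(\frac{\Lambda^5}{\alpha}\Big[\frac{\Delta T}{E}+\sqrt{\nu ET}+\sqrt{nMT/N}\Big]\Big).$$

Substitute $E$ and use $\nu\le2nM/N$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal Y=[0,1)^M$, with Lebesgue measure as size. Let $X_t$ be uniform on $\mathcal Y$, and let $Y_t=X_t+\varepsilon_t \bmod 1$. The noise $\varepsilon_t$ is independent of $X_t$ and has independent coordinates.

Model $m$ outputs $\{y:(y_m-X_{t,m})\bmod1<\theta\}$, a set of size $\theta$. Evaluating it reveals only $X_{t,m}$. The label alone carries no information about $\varepsilon_t$.

For $\kappa\le1/2$, a *tilted* coordinate has density $1+\kappa$ on $[0,\frac12)$ and $1-\kappa$ on $[\frac12,1)$. All other coordinates are uniform. Take $\theta=1-\alpha-\alpha\kappa/2$. A model with a tilted coordinate covers with probability $\theta+\kappa\min\{\theta,1-\theta\}\ge1-\alpha$.

Define the algorithm's *advantage* as $A=\sum_t\big(\Pr(Y_t\in C_t)-\mathbb E\,\mathrm{Len}(C_t)\big)$. The coverage assumption implies, for any benchmark of size $\theta$,

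$$\mathrm{Reg}(u)\ge(1-\alpha-\theta)T-A.\tag{15}$$

The first two families of instances below are random. An average bound over a family implies the same bound for one of its members.

**Search among candidates.** Split $[T]$ into $E$ epochs of length at most $\ell=\lceil T/E\rceil$. In each epoch tilt one coordinate, chosen uniformly and independently from $K$ fixed candidates, and let $u$ follow it. Assume $K\ge4N/\alpha$, and take

$$\kappa=\min\Big\{\frac12,\ \frac\alpha4\sqrt{\frac{K}{\ell N}}\Big\}.$$

If the tilted model is not evaluated, $Y_t$ is uniform given the algorithm's information. If it is evaluated, the conditional law of $Y_t$ is within total variation $\kappa/2$ of uniform. So $A$ is at most $\kappa/2$ times the expected number of rounds in which the tilted model is evaluated.

As in Auer et al. (2002), compare each epoch with an untilted one. In the untilted epoch, a candidate is evaluated on average in at most a fraction $N/K$ of the rounds. Each evaluation of $m$ adds $-\frac12\ln(1-\kappa^2)\le\kappa^2$ to the Kullback–Leibler divergence from the untilted law to the law with $m$ tilted. By the inequalities of Pinsker and Jensen, the tilted model is evaluated in an expected fraction of rounds at most

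$$N/K+\sqrt{\kappa^2\ell N/(2K)}\le\alpha/2.$$

Thus $A\le\alpha\kappa T/4$. By (15), the regret is at least $\alpha\kappa T/4$, which is $\Omega_\alpha(\min\{T,\sqrt{TEK/N}\})$.

The choice $(E,K)=(S,n)$ uses a fixed pool of size $n\le P$. The choice $(E,K)=(P,M)$ uses a pool of size one and $P\le S$ segments. Both have the required type. If $K<4N/\alpha$ in either case, then $EK/N\le4S/\alpha$, and the next family supplies that term.

**Shifts under full information.** Use $S$ epochs of length at most $\ell=\lceil T/S\rceil$, and take $\kappa=\alpha/(3\sqrt\ell)$. In each epoch tilt coordinate $1$ by $\sigma\kappa$, where $\sigma$ is an independent uniform sign. Let model $2$ output the mirror image $\{y:(y_1-X_{t,1})\bmod1\ge1-\theta\}$. The benchmark uses model $1$ or $2$ according to $\sigma$. Reveal all of $X_t$ to the algorithm.

The advantage in a round is $\kappa\,\mathbb E[\sigma\beta]$, where $\beta\in[-\frac12,\frac12]$ is a function of $C_t$ and $X_t$. Each earlier round of the epoch contributes at most $4\kappa^2$ to the divergence between the two signs. Their total variation distance is thus at most $\sqrt{2\ell\kappa^2}\le\alpha/2$, and $\mathbb E[\sigma\beta]\le\alpha/4$. By (15), the regret is at least $\alpha\kappa T/4=\Omega_\alpha(\sqrt{ST})$.

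**Excess errors of the benchmark.** Tilt no coordinate, so that $A=0$. Use $S$ segments of length at most $\ell=\lceil T/S\rceil$, and one model with $\theta=1-\alpha-\min\{1/2,B/\ell\}$. This benchmark satisfies condition 3 of Definition 1. By (15), the regret is at least $\frac12\min\{T,SB\}$.

The largest of these bounds is at least $\gamma_\alpha\min\{T,\mathcal R(S,n,P,B)\}$ for some $\gamma_\alpha>0$ depending only on $\alpha$. ∎
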